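# The Price of Commitment in Online Social Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online budgeted social choice under adversarial arrivals. Up to $k$ of $m$ candidates may be added irrevocably to a slate, and each arriving agent is served from the current slate. Oren and Lucier proved an $\Omega(\log m/\log\log m)$ lower bound on the competitive ratio and asked whether it can be matched.

We show that it cannot, and we determine the optimal ratio of *every* positional scoring rule, for every $k$, up to a universal constant. The ratio is governed by an area under the log-log plot of the averaged score vector. Its worst-case value is $(\frac12+o(1))\ln^2(m/k)$, attained by plurality.

We also settle two other objectives. The best approximation to the core is $\Theta(\min\{k,\log(m/k)\})$. For hidden unit-sum utilities, commitment costs only a constant factor: a one-pass rule achieves the optimal offline distortion $\Theta(\min\{\sqrt m,m/k\})$.

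## Introduction

A health authority has funds for $k$ clinics and a list of $m$ possible sites. Patients turn up over time, say which sites would suit them, and visit the best clinic that is open. A clinic, once built, stays where it is. Building early serves more patients, while waiting reveals where the demand lies. How much does the authority lose by not knowing all the patients in advance?

This is the online budgeted social choice problem of Oren and Lucier (2014). They showed that essentially nothing is lost when many agents arrive in random order. For an arbitrary order they proved that a factor of $\Omega(\log m/\log\log m)$ is lost, and their first open question asks for a matching algorithm. We determine the loss under an arbitrary order for three standard ways of judging a slate:

- **Positional scores:** each agent's value depends on the rank of her favorite available candidate, and the total should be large.
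- **Proportionality:** no group of agents should prefer what it could buy with its share of the budget.
- **Latent utilities:** total utility should be large, although only rankings are reported.

**Results** Our main result is a formula for the optimal competitive ratio of a scoring rule. Let $M=m/k$, and let $V(s)$ be the average of the top $s$ scores. Consider the area

$$\int_1^M \ln\frac{V(s)}{V(M)}\,\frac{ds}{s}.$$

Whenever this area is $\omega(\ln M\ln\ln M)$, it equals the optimal ratio up to a factor $1+o(1)$. A truncated version gives the optimal ratio up to a universal constant for all rules and budgets (Theorem 1). Some examples follow, for $M\to\infty$ and fixed $\alpha,\beta\in(0,1)$.

| Scoring rule | Optimal competitive ratio |
|---|---|
| Plurality, or harmonic scores $1/r$ | $(\frac12+o(1))\ln^2M$ |
| Scores $r^{-\alpha}$ | $(\frac\alpha2+o(1))\ln^2M$ |
| $\lceil M^\beta\rceil$-approval | $(\frac{1-\beta^2}2+o(1))\ln^2M$ |
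| Borda | $\Theta(1)$ |

Thus plurality, which is trivial offline, is asymptotically the hardest rule online. The formula also shows that a constant ratio is possible only when a uniformly random slate already achieves one.

We next consider proportionality. For arbitrary additive utilities, and for rankings, we give an online algorithm that approximates the core within an expected factor of $O(\min\{k,\log 2M\})$. A matching lower bound holds even for justified representation, a much weaker requirement.

Finally, we turn to latent unit-sum utilities. For $k=1$, Oren and Lucier obtained distortion $O(\sqrt{m\log m})$, assuming a random order and more than $m^3$ agents. We obtain $6\sqrt m$ for every order, every budget and any number of agents. The normalization matters here: for unit-range utilities and $k=1$, commitment raises the optimal distortion from $\Theta(\sqrt m)$ to $\Theta(\sqrt{m\log m})$.

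## Related Work

The offline problem goes back to Chamberlin and Courant (1983), and Lu and Boutilier (2011) studied its approximability.

The closest online work is that of Awerbuch et al. (1996). For maximum coverage with $m$ sets and $n$ arriving elements, they gave an $O(\log m\log(n/k))$-competitive algorithm and showed it to be optimal in their setting. Buchbinder et al. (2012) treated weighted matroid rank functions, which include positional scores. Their ratio is $O(\log^2n\log m\log f)$, where $f$ measures the spread of the nonzero values. These bounds grow with $n$, and they identify neither the ratio of a given scoring rule nor a leading constant.

From Awerbuch et al. we take the ideas of selecting a candidate with probability exponential in its past performance, and of hiding the best candidate in a shrinking set. The randomly stopped input in our lower bound is familiar from online search (El-Yaniv et al. 2001). Our analysis of random thresholds is related to that of the perturbed leader (Kalai and Vempala 2005).

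Aziz et al. (2017) introduced justified representation and the core for committees. Offline, Jiang, Munagala, and Wang (2020) obtain a constant approximation to the core by passing poorly represented voters to subcommittees of geometrically decreasing size. We reuse that structure. We combine it with personalized prices, in the spirit of Lindahl equilibria (Fain, Goel, and Munagala 2016), and with multiplicative updates as in online set cover (Alon et al. 2009).

Distortion is due to Procaccia and Rosenschein (2006), and its analysis through harmonic scores to Boutilier et al. (2015). Ebadian et al. (2024) proved the optimal offline bound of $\Theta(\sqrt m)$ for both unit-sum and unit-range utilities, using stable lotteries. For committees and unit-sum utilities the bound is $\Theta(\min\{\sqrt m,m/k\})$ (Caragiannis et al. 2017; Borodin et al. 2022). Squared scores (Anshelevich and Postl 2017) and truncated harmonic scores (Gkatzelis, Latifian, and Shah 2023) have appeared in other offline rules.

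In a different online model, the candidates arrive and the voters are fixed (Do et al. 2022; Ghasemi, Seddighin, and Seddighin 2026). Dey, Talmon, and van Handel (2017) let voters arrive, but choose the committee at the end of the stream.

## Preliminaries

Let $A$ be a set of $m$ candidates, let $1\le k\le m$, and put $M=m/k$. Agents $t=1,\dots,n$ arrive in turn, and $\pi_t(a)$ is the rank that agent $t$ gives to $a$. After seeing her preferences, the algorithm fixes a slate $S_t\supseteq S_{t-1}$ with $|S_t|\le k$, starting from $S_0=\emptyset$. The algorithm knows $n$ and may randomize. The sequence is arbitrary but fixed in advance. In running times, we count real arithmetic operations and draws from explicit one-dimensional distributions as single steps.

We write $H_s=\sum_{i=1}^s1/i$, $z^+=\max\{z,0\}$ and $\ln^+z=(\ln z)^+$.

**Positional scores.** A scoring rule is a vector $v(1)\ge\dots\ge v(m)\ge0$ with $v(1)>0$. Agent $t$ values a set $S$ at $F_t(S)=\max_{a\in S}v(\pi_t(a))$, with $F_t(\emptyset)=0$. This function is monotone and submodular. The algorithm earns $W=\sum_tF_t(S_t)$, and the benchmark is $OPT=\max_{|S|\le k}\sum_tF_t(S)$.

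The *optimal ratio* $R=R(v,k)$ is the infimum of all $\rho$ such that, for every $n$, some online algorithm guarantees $E[W]\ge OPT/\rho$ on every sequence.

For real $s\in[1,m]$, define

$$V(s)=\frac1s\int_0^s v(\lceil z\rceil)\,dz .$$

Then $V$ is positive, continuous and non-increasing, and $sV(s)$ is non-decreasing. With $d_r=v(r)-v(r+1)$ and $v(m+1)=0$, we have

$$F_t(S)=\sum_r d_r\,\mathbf 1[S\text{ meets the top }r\text{ of }\pi_t],\qquad V(M)=\sum_r d_r\min\{1,r/M\}.\tag{1}$$

A uniformly random $k$-set meets a given $r$-set with probability at least $1-e^{-r/M}\ge\frac12\min\{1,r/M\}$. Hence such a *random slate*, chosen at the outset, earns at least $nV(M)/2$ in expectation.

**Splitting agents.** An algorithm may treat every agent as a fixed number of consecutive identical copies, and give her the slate of the last copy. She is then at least as well off as each copy, so all our guarantees transfer from the copies to the real agents. When designing algorithms, we may therefore assume that $n$ exceeds any given polynomial in $m$.

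## The Competitive Ratio of a Scoring Rule

For $\lambda\ge1$, define the area

$$I(\lambda)=\int_1^M\ln^+\!\frac{V(s)}{\lambda V(M)}\,\frac{ds}s .$$

Since $I$ is continuous and non-increasing, there is a unique $\Phi\ge1$ with $\Phi=1+I(\Phi)$.

**Theorem 1.** *For every scoring rule and every budget,*

$$\Phi/8\le R\le66\,\Phi .$$

*Moreover, for $M\ge8$,*

$$I(1)-O(\ln M\ln\ln M)\le R\le I(1)+O\big(1+I(1)^{3/4}\big).$$

*All constants are universal, and the upper bounds are achieved in polynomial time.*

It helps to slice the area horizontally. For $y\ge V(M)$, let $\sigma(y)=\min\{s\in[1,M]:V(s)\le y\}$. This function is non-increasing, and $V(\sigma(y))=y$ when $y\le V(1)$. Exchanging the order of integration gives

$$I(\lambda)=\int_{\lambda V(M)}^\infty\ln\sigma(y)\,\frac{dy}y.\tag{2}$$

Informally, if the optimum is $y$ per agent, then about $\sigma(y)$ candidates can compete for each seat, and picking among them costs a factor $\ln\sigma(y)$. Since $y$ is unknown, these costs add up over all scales.

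For $s\le M$ we have $V(1)/s\le V(s)\le MV(M)/s$. These inequalities and the definition of $I$ give

$$\tfrac12\Big(\ln^+\frac{V(1)}{\lambda V(M)}\Big)^2\le I(\lambda)\le\tfrac12\ln^2M,\qquad I(\lambda)\ge I(1)-\ln\lambda\,\ln M.\tag{3}$$

### Lower bounds

Our hard inputs are concatenations of independent *elimination games*. A game of size $s$ draws a uniformly random ordering $b_1,\dots,b_m$ of $A$ and runs through phases $i=s,s-1,\dots,1$. The *survivors* in phase $i$ are $B_i=\{b_1,\dots,b_i\}$. Each agent of that phase independently ranks the survivors first, in uniformly random order, and then the other candidates, also in uniformly random order. We call $b_1$ the *winner*.

We help the algorithm by announcing $B_i$ at the start of phase $i$. In return, we require it to fix $S_t$ before seeing $\pi_t$. Any algorithm can meet this requirement by postponing each addition by one agent, which affects at most $k$ agents. Two facts are immediate from the construction.

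- **(F1)** Given the history, a candidate chosen during phase $i'$ survives in phase $i\le i'$ of the same game with probability at most $i/i'$.
- **(F2)** The candidates chosen before a game are independent of that game.

**Lemma 2.** *Let $m\ge s_1\ge\dots\ge s_J\ge1$ be integers, and let $0=x_0<x_1<\dots<x_J$ satisfy $\sum_{j=1}^Jx_j/V(s_j)\le1$. Put $Q=\sum_{j=1}^JH_{s_j}(1-x_{j-1}/x_j)$. Then*

$$\frac1R\le\frac1Q+\frac{2V(M)}{x_1}.$$

*Proof.* Let $\theta_j=x_j/H_{s_j}$, which increases with $j$. *Level* $j$ consists of $k$ games of size $s_j$, in each of which phase $i$ has $\lfloor n\theta_j/(k\,iV(i))\rfloor$ agents. Level $j$ has at most $nx_j/V(s_j)$ agents, so all the levels together have at most $n$.

Independently draw $L\in\{1,\dots,J\}$ with $\Pr[L\ge j]=\theta_1/\theta_j$. Present levels $1,\dots,L$, and complete the sequence with agents whose rankings are independent and uniform. Below, $O(1)$ hides terms that do not depend on $n$.

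In phase $i$, each survivor has expected score $V(i)$ per agent. The winner of a game at level $j$ therefore has expected total score $nx_j/k-O(1)$ in that game. Taking the winners of level $L$ as the slate shows that

$$E[OPT]\ge nE[x_L]-O(1)=n\sum_j\frac{\theta_1}{\theta_j}(x_j-x_{j-1})-O(1)=n\theta_1Q-O(1).$$

To bound the algorithm, split the slate of an agent in phase $i$ into three parts: candidates chosen before her game, non-survivors chosen during it, and survivors chosen during it.

By (F2), each member of the first part is in her top $r$ with probability $r/m$. For a member of the second part, the probability is $(r-i)^+/(m-i)\le r/m$. By (1) and a union bound, each of these two parts has expected value at most $V(M)$. The same bound applies to the whole slate of an agent who arrives after level $L$.

It remains to count the third parts. By (F1), a candidate chosen in phase $i'$ of a game at level $j$ contributes to them, in expectation, at most

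$$\sum_{i\le i'}\frac i{i'}\cdot\frac{n\theta_j}{ki}=\frac{n\theta_j}k .$$

Let $k_j$ be the number of choices made during level $j$ when the algorithm is run on all $J$ levels, so that $\sum_jk_j\le k$. The actual run agrees with this one through level $L$, and $L$ is independent of it. The third parts thus contribute at most

$$\sum_j\frac{\theta_1}{\theta_j}E[k_j]\frac{n\theta_j}k\le n\theta_1 .$$

Altogether $E[W]\le n\theta_1+2nV(M)+O(1)$. The lemma follows by letting $n\to\infty$ and using $\theta_1Q\ge\theta_1H_{s_1}=x_1$. □

*Proof of the lower bounds in Theorem 1.* Given $\lambda\ge1$ and $\delta>0$, let $y_j=e^{(j-1)\delta}\lambda V(M)$, for those $j=1,\dots,J$ with $y_j\le V(1)$. Put $s_j=\lfloor\sigma(y_j)\rfloor$. Then $V(s_j)\ge y_j$ and $H_{s_j}\ge\ln\sigma(y_j)$, so (2) gives

$$\sum_jH_{s_j}\ge I(\lambda)/\delta.\tag{4}$$

For the first bound we may assume $\Phi>1$. Take $\lambda=\Phi$, $\delta=\ln4$ and $x_j=2^{-j}y_j$. Here $J\ge1$ because $I(\Phi)>0$, and Lemma 2 applies. By (4), $Q\ge(\Phi-1)/3$. Also $Q\ge1$, and hence $Q\ge\Phi/4$. Since $2V(M)/x_1=4/\Phi$, we get $1/R\le8/\Phi$.

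For the second bound, write $\ell=\ln M>2$ and take $\lambda=\ell^5$, $\delta=1/\ell$ and $x_j=y_j/\ell^2$. We claim that $R\ge(1-2/\ell)I(\ell^5)$. If $J=0$, the right side is zero. Otherwise Lemma 2 applies, because $V(1)\le MV(M)$ implies $J\le\ell^2$. By (4),

$$Q\ge\ell(1-e^{-1/\ell})I(\ell^5)\ge Q':=(1-1/\ell)I(\ell^5).$$

As $2V(M)/x_1=2/\ell^3$ and $Q'\le\ell^2/2$, we obtain $R\ge Q'/(1+1/\ell)$, which proves the claim. By (3), $R\ge I(1)-5\ell\ln\ell-\ell$. □

### A matching algorithm

Fix $\epsilon\in(0,1/8]$, and suppose first that we have a guess $x\ge V(M)/\epsilon$ for $OPT/n$. Algorithm 1 subtracts $\epsilon x$ from all scores and lets each candidate accumulate credit for the marginal value it would have added. A candidate is chosen when its credit reaches a random threshold.

**Algorithm 1: Random thresholds with guess $x$**

1. Let $\sigma=\sigma(\epsilon x)$, $\;h=\ln(\sigma/\epsilon)/(1-\epsilon)$ and $\theta=(1-2\epsilon)nx/(kh)$. Let $f_t(S)=(F_t(S)-\epsilon x)^+$.
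2. Draw independent thresholds $\tau_a\in[0,\theta h]$ with $\Pr[\tau_a\le g]=(e^{g/\theta}-1)/(e^h-1)$. Set all credits to zero and $S=\emptyset$.
3. Process agent $t$ during the time interval $(t-1,t]$. As long as $|S|<k$, raise the credit of each $a$ at rate $f_t(S\cup\{a\})-f_t(S)$, and add $a$ to $S$ when its credit reaches $\tau_a$. Break ties in a fixed order.
4. Give agent $t$ the slate held at time $t$.

The credits are piecewise linear with at most $n+k$ pieces, so this takes polynomial time. Note that $f_t$ is the valuation induced by the scores $(v(r)-\epsilon x)^+$, and so it is monotone and submodular.

**Lemma 3.** *Let $c(x)=\ln\sigma(\epsilon x)+2/\epsilon$. If $OPT\ge nx$, then Algorithm 1 satisfies $E[W]\ge(1-4\epsilon)nx/c(x)$.*

*Proof.* Let $S(z)$ be the slate at time $z$, and let $W'=\int_0^nf_{\lceil z\rceil}(S(z))\,dz\le W$. Let $q$ be the probability that $k$ candidates are chosen.

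*Unused seats.* Suppose fewer than $k$ candidates are chosen. Then the credits run until time $n$, and none exceeds $\theta h$. For an optimal slate $O$, submodularity gives

$$(1-\epsilon)nx\le\sum_tf_t(O)\le W'+k\theta h=W'+(1-2\epsilon)nx .$$

So $W'\ge\epsilon nx$ in this case, and therefore

$$E[W']/\epsilon\ge(1-q)nx.\tag{5}$$

*Used seats.* If $a$ is added to a slate $S^a$ at time $z_a$, put

$$\Delta_a=\int_{z_a}^n\big(f_{\lceil z\rceil}(S^a\cup\{a\})-f_{\lceil z\rceil}(S^a)\big)\,dz .$$

Put $\Delta_a=0$ if $a$ is never added. By telescoping, $W'=\sum_a\Delta_a$.

Fix all thresholds except $\tau_a$. Consider the auxiliary run with $\tau_a=\infty$, and let $g_a$ be the final credit of $a$ in it. The real run agrees with the auxiliary run until $a$ is chosen. Hence, apart from an event of probability zero, $a$ is chosen exactly when $\tau_a<g_a$. In that case, every slate of the auxiliary run after time $z_a$ contains $S^a$. By submodularity, the credit that $a$ gains after $z_a$ in the auxiliary run is at most $\Delta_a$. Thus $\Delta_a\ge(g_a-\tau_a)^+$.

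With $g=\min\{g_a,\theta h\}$, taking the expectation over $\tau_a$ gives

$$E[\Delta_a]\ge\int_0^g\Pr[\tau_a\le y]\,dy=\theta\Pr[a\text{ is chosen}]-\frac g{e^h-1}.\tag{6}$$

To control the last term, observe that $v(\lceil z\rceil)\le V(\sigma)\le\epsilon x$ for all $z>\sigma$. Since always $g_a\le\sum_tf_t(\{a\})$,

$$\sum_ag_a\le n\sum_r(v(r)-\epsilon x)^+\le n\sigma V(\sigma)\le\epsilon nx\sigma .$$

Moreover, $e^h-1=h\int_0^1e^{hu}\,du\ge h\epsilon e^{(1-\epsilon)h}=h\sigma$. Averaging (6) over the other thresholds and summing over $a$ yields

$$hE[W']\ge qk\theta h-\epsilon nx=q(1-2\epsilon)nx-\epsilon nx.\tag{7}$$

Adding (5) and (7), we get $(h+1/\epsilon)E[W']\ge(1-3\epsilon)nx$. Finally, $h+1/\epsilon\le c(x)/(1-\epsilon)$. □

*Proof of the upper bounds in Theorem 1.* Fix $\lambda\ge1$ and let $x_0=\lambda V(M)/\epsilon$. We choose a strategy with probability proportional to its weight, as follows. The random slate has weight $2\lambda/\epsilon$. Algorithm 1 with guess $x\in[x_0,v(1)]$ has weight $c(x)\,dx/x$; this range may be empty. By (2) and (3), the total weight $Z$ satisfies

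$$Z\le I(\lambda)+\frac2\epsilon\Big(\sqrt{2I(\lambda)}+\lambda\Big).$$

The random slate contributes at least $nx_0$ to $Z\cdot E[W]$. By Lemma 3, and since $OPT/n\le v(1)$, the guesses contribute at least $(1-4\epsilon)(OPT-nx_0)^+$. Hence $R\le Z/(1-4\epsilon)$.

Taking $\epsilon=1/8$ and $\lambda=\Phi$, and using $\sqrt{2(\Phi-1)}\le\Phi$, gives $R\le66\Phi$. Taking $\lambda=1$ and $\epsilon=\min\{1/8,I(1)^{-1/4}\}$ gives $R\le I(1)+O(1+I(1)^{3/4})$. □

### Consequences

**Corollary 4.** *As $M\to\infty$, the largest optimal ratio of any scoring rule is $(\frac12+o(1))\ln^2M$, and the entries of the table in the introduction hold.*

*Proof.* By (3), $I(1)\le\frac12\ln^2M$ for every rule. For $d$-approval with $d\le M$, we have $V(s)=\min\{1,d/s\}$ and $I(1)=\frac12(\ln^2M-\ln^2d)$. Plurality is the case $d=1$.

Harmonic scores have $V(s)=\Theta(\ln(2s)/s)$, so $I(1)=\frac12\ln^2M-O(\ln M\ln\ln M)$. Scores $r^{-\alpha}$ have $V(s)=\Theta(s^{-\alpha})$, so $I(1)=\frac\alpha2\ln^2M+O(\ln M)$. For Borda, $V(1)\le2V(M)$ and hence $\Phi\le2$. □

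**Corollary 5.** *A family of scoring rules and budgets has bounded optimal ratio if and only if $v(1)/V(M)$ is bounded. In that case the random slate is constant-competitive.*

*Proof.* The random slate has ratio at most $2v(1)/V(M)$. Conversely, (3) gives $v(1)/V(M)\le\Phi e^{\sqrt{2\Phi}}$, and $\Phi\le8R$. □

## Proportional Representation

In this section, agent $t$ reveals a utility function $u_t:A\to\mathbb R_{\ge0}$, and $u_t(S)=\sum_{a\in S}u_t(a)$. A group of $n|T|/k$ agents could pay for a set $T$ out of its share of the budget. Accordingly, define the *core factor* of a run as

$$\gamma=\max_{\emptyset\ne T\subseteq A}\frac{k\,N(T)}{n\,|T|},\qquad N(T)=\big|\{t:u_t(T)>u_t(S_t)\}\big| .$$

When all agents receive the same slate, $\gamma<1$ is the usual core condition. Note that $\gamma\le k$ always.

For rankings, we instead let $N(T)$ count the agents who rank some member of $T$ above their entire slate. Upper bounds for additive utilities carry over to rankings by setting $u_t(a)=2^{-\pi_t(a)}$.

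**Theorem 6.** *There is an online algorithm, running in expected polynomial time, with $E[\gamma]=O(\min\{k,\log2M\})$ for all additive utilities.*

*If $M\ge4$, every online algorithm has $E[\gamma]=\Omega(\min\{k,\log M\})$ on some input. This holds for rankings. It also holds for approval utilities, even if only singletons $T$ and agents with zero utility are counted.*

The algorithm consists of layers $j=1,2,\dots$, each initialized when first visited. Layer $j$ has a real-valued budget $k_j=k/2^j$. It keeps its own weights $x_a$, initially $\mu_j=k_j/(36m)$, and its own independent uniform variables $U_a\in[0,1]$. Its *proposal* is $X=\{a:U_a\le x_a\}$, and its *saturated set* is $Z=\{a:x_a=1\}\subseteq X$. Every agent starts at layer 1. By splitting agents, we assume that $n\ge k^2$.

**Algorithm 2: Layer $j$ receives its $i$-th visitor, who has utility $u$**

1. Let $C=\{a\notin Z:u(a)>0\}$, and set the price $p_a=0$ for $a\notin C$.
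2. If $\sum_{a\in C}x_a\le20$, set $q=0$ and $p_a=1$ on $C$. Otherwise set $p_a=\min\{1,u(a)/q\}$ on $C$, with $q>0$ chosen so that $\sum_ap_ax_a=20$.
3. If $|X|\le k_j$ and $u(X\setminus Z)\ge q$, add $X$ to the slate and declare the visitor *settled*.
4. Whether or not she is settled, set $x_a\leftarrow\min\{1,x_a(1+\eta_ip_a)\}$ for all $a$, where $\eta_i=k_j/(1440\sqrt{ni})$.
5. If she is not settled, send her to layer $j+1$.

The value $q$ in step 2 exists by continuity. A proposal only grows, so layer $j$ adds at most $k_j$ candidates, and the slate never exceeds $k$.

Let $n_j$ be the total number of visitors to layer $j$. This number is random, and the decreasing step size lets the layer work without knowing it.

**Lemma 7.** *We have $E[n_j]\le n/9^{j-1}$. In every run, the prices that the visitors of layer $j$ assign to any one candidate sum to at most $4320\sqrt{nn_j}\,\ln(1/\mu_j)/k_j$.*

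*Proof.* Condition on the randomness of layers $1,\dots,j-1$. This fixes the visitors of layer $j$. It also fixes all of that layer's weights and prices, since these do not depend on its own variables $U_a$. At all times,

$$\sum_ax_a\le\frac{k_j}{36}+20\sum_{i\le n}\eta_i\le\frac{k_j}{18}.$$

By Markov's inequality, a given visitor finds $|X|>k_j$ with probability at most $1/18$.

If her $q$ is zero, the second condition of step 3 always holds. Otherwise $u(X\setminus Z)\ge q\sum_{a\in X}p_a$, and this sum has mean $20$ and variance at most $20$. By Chebyshev's inequality, the sum is below $1$ with probability at most $20/361<1/18$. Each visitor is therefore passed on with probability at most $1/9$, which proves the first claim.

For the second claim, fix $a$ and write $p_{i,a}$ for the price assigned by visitor $i$. Let $i^*$ be the last visitor with $p_{i,a}>0$; if there is none, we are done. She found $x_a<1$, so

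$$\mu_j\prod_{i<i^*}(1+\eta_ip_{i,a})<1 .$$

Now $\eta_{n_j}\le\eta_i\le1$, and $\ln(1+z)\ge z/2$ on $[0,1]$. Therefore

$$\sum_ip_{i,a}\le1+\frac{2\ln(1/\mu_j)}{\eta_{n_j}}\le\frac{3\ln(1/\mu_j)}{\eta_{n_j}}.\qquad\square$$

For the lower bound, let $G(g,s)$ be a sequence of $g$ elimination games of size $s$, in each of which phase $i$ has $n/(g\,iH_s)$ agents. We choose $n$ so that these numbers are integers. Each game then has $n/g$ agents. Call an agent *covered* if her slate contains a survivor of her phase.

**Lemma 8.** *On $G(g,s)$, any online algorithm covers at most $k\big(\frac n{gH_s}+\frac{ns}m+1\big)$ agents in expectation.*

*Proof.* Postponing additions affects at most $k$ agents. By (F1), a candidate chosen in phase $i'$ covers, in expectation, at most

$$\sum_{i\le i'}\frac i{i'}\cdot\frac n{g\,iH_s}=\frac n{gH_s}$$

agents of its own game. By (F2), an agent is covered by a candidate chosen before her game with probability at most $ks/m$. □

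*Proof of Theorem 6.* By Lemma 7, every agent is settled almost surely, and the expected total number of visits is $O(n)$.

Consider an agent with $u_t(T)>u_t(S_t)$, and take $X$, $Z$, $q$ and $p$ at the moment she is settled. Since $S_t\supseteq X$, we have $u_t(T)>u_t(Z)+q$, and so $u_t(T\setminus Z)>q$. Either some member of $T$ has price $1$, or else $q>0$ and

$$\sum_{a\in T}p_a=u_t(T\setminus Z)/q>1 .$$

In both cases her prices on $T$ sum to at least $1$. We now sum over all such agents and apply Lemma 7. The resulting bound holds for all $T$ simultaneously, and gives

$$\gamma\le4320\sum_{j\ge1}2^j\sqrt{n_j/n}\;\ln(36\cdot2^jM).$$

By Jensen's inequality, $E\big[\sqrt{n_j/n}\big]\le3^{-(j-1)}$. Hence $E[\gamma]=O(\log2M)$.

For the lower bound, use $G(g,s)$ with $s=\lfloor M/4\rfloor$, $g=\lceil4k/H_s\rceil$ and $n\ge4k$. In the approval version, each agent approves the survivors of her phase. By Lemma 8, at least $n/4$ agents are uncovered in expectation. Each of them prefers the winner of her game to her slate, and in the approval version she has utility zero. Taking the game with the most uncovered agents gives $E[\gamma]\ge k/(4g)=\Omega(\min\{k,\log M\})$. □

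Offline, one can always find five candidates such that no other candidate is preferred to all five by a majority (Song, Nguyen, and Lin 2026, improving on Charikar et al. 2025). Online, no constant is enough.

**Corollary 9.** *A budget of $\Theta(\log m)$ is necessary and sufficient to guarantee, with probability at least $9/10$, that no candidate is ranked above their slates by a majority of the agents.*

*Proof.* Sufficiency follows from Theorem 6 and Markov's inequality. For necessity, use $G(1,\lfloor\sqrt m\rfloor)$ with large $m$ and $n$. If $k\le\frac1{10}\ln m$, then Lemma 8 shows that at most $n/4$ agents are covered in expectation. So with probability at least $1/2$, a majority prefers the winner. □

## Latent Utilities

We now assume that each $u_t$ is hidden, and that the algorithm sees only a ranking $\pi_t$ consistent with it. An agent's value for a slate $S$ is $\max_{a\in S}u_t(a)$, and we define $W$ and $OPT$ accordingly. The *distortion* of an algorithm is the worst case of $OPT/E[W]$.

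Utilities are *unit-sum* if $\sum_au_t(a)=1$, and *unit-range* if $\max_au_t(a)=1$. In both cases, the expected welfare $W_0$ of the random slate satisfies $W_0\ge n/m$.

### Unit-sum utilities

**Theorem 10.** *For unit-sum utilities, there is a polynomial-time online algorithm with distortion at most $\min\{6\sqrt m,m/k\}$. This is optimal up to a constant factor, even among offline rules.*

The algorithm gives each candidate a harmonic score and selects it with probability proportional to the *square* of that score. An agent adds to the scores only down to the point in her ranking where she is already adequately served. Let $\eta=k\sqrt m/n$ and $K=3k\sqrt m$. By splitting agents, we assume that $\eta\le1/4$.

**Algorithm 3: Squared harmonic scores**

1. Set $y_a=0$ for all $a$. Draw $k$ independent uniform points in $[0,K]$.
2. When agent $t$ arrives, let $P_t$ be the longest prefix of her ranking with $\sum_{a\in P_t}y_a^2\le1$. For each $a\in P_t$, increase $y_a$ by $\eta/\pi_t(a)$.
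3. Whenever $y_a^2$ increases by $\delta$, assign the next unassigned subinterval of length $\delta$ to $a$. If it contains one of the $k$ points, add $a$ to the slate.

*Proof of Theorem 10.* Let $\zeta=\sum_{r\ge1}r^{-2}<1.65$. By the Cauchy–Schwarz inequality, agent $t$ increases $\sum_ay_a^2$ by

$$\sum_{a\in P_t}\Big(\frac{2\eta y_a}{\pi_t(a)}+\frac{\eta^2}{\pi_t(a)^2}\Big)\le2\eta\sqrt\zeta+\eta^2\zeta\le3\eta .$$

Since $3\eta n=K$, step 3 never runs out of room. The scores do not depend on the random points. They also satisfy $y_a\le1+\eta\le5/4$, because only a score of at most $1$ can increase.

Let $W_1$ be the expected welfare of Algorithm 3. Let $O$ be an optimal slate, and let $o_t$ be the member of $O$ that agent $t$ ranks highest. Unit-sum utilities satisfy $u_t(a)\le1/\pi_t(a)$, so

$$\sum_{t:\,o_t\in P_t}u_t(o_t)\le\sum_{a\in O}\frac{y_a}\eta\le\frac{5n}{4\sqrt m}\le\frac54\sqrt m\,W_0 .$$

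If $o_t\notin P_t$, then the candidates that agent $t$ ranks at or above $o_t$ own intervals of total length more than $1$. Her slate contains one of them with probability at least

$$1-(1-1/K)^k\ge\frac k{K+k}\ge\frac1{4\sqrt m}.$$

It follows that $OPT\le\frac54\sqrt m\,W_0+4\sqrt m\,W_1$. Using the random slate with probability $1/4$ and Algorithm 3 otherwise gives distortion at most $6\sqrt m$. The random slate alone has distortion at most $m/k$, since it contains each $o_t$ with probability $k/m$.

Optimality follows from the known offline bound (Boutilier et al. 2015; Caragiannis et al. 2017), for which we include a short argument. Let $g=\lfloor\min\{\sqrt m,M\}\rfloor$, and take $kg$ agents with distinct favorites. A uniformly random set of $k$ of them put all their utility on their favorites, and the rest have uniform utilities. Then $OPT\ge k$. Any slate chosen from the rankings alone earns at most $k/g+kg/m\le2k/g$ in expectation. □

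**Remark** Outputting the final slate turns this algorithm into an offline rule. This gives a proof of the offline $O(\sqrt m)$ bound that uses neither stable lotteries nor the minimax theorem.

### Unit-range utilities

For $k=1$, the two normalizations have the same offline distortion up to constants (Ebadian et al. 2024). Commitment separates them.

**Proposition 11.** *For $k=1$ and unit-range utilities, the optimal online distortion is $\Theta(\sqrt{m\log m})$.*

*Proof.* Simulate the algorithm of Theorem 6 on the rankings, with budget $K=\lceil\sqrt{m\ln m}\,\rceil$. Draw $J$ uniformly from $\{1,\dots,K\}$, and commit to the $J$-th candidate that the simulation adds, if there is one. Let $W_1$ be the resulting expected welfare.

Each agent receives, in expectation, at least a $1/K$ fraction of her value for her simulated slate. The expected number of agents who rank the optimal candidate above that slate is $O(n\log m/K)$. Thus

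$$OPT\le KW_1+O(m\log m/K)\,W_0 ,$$

and an even mixture with the random slate proves the upper bound.

For the lower bound, take $G(g,g)$ with $g=\lfloor\sqrt{m/\ln m}\rfloor$ and large $n$. In each ranking, move an independent uniformly random candidate to the top. An algorithm could make this change itself, so Lemma 8 still applies.

Every agent has utility $1$ for her top candidate. In one game, chosen uniformly and independently, the agents also have utility $1$ for the survivors. All other utilities are zero. The winner of the chosen game shows that $OPT\ge n/g$. The rankings reveal nothing about which game was chosen, so

$$E[W]\le\frac nm+1+\frac1g\Big(\frac n{gH_g}+\frac{ng}m+1\Big)=O(n/m).$$

The distortion is therefore $\Omega(m/g)=\Omega(\sqrt{m\log m})$. □

## Conclusions and Future Directions

We have determined the cost of irrevocable decisions under adversarial arrivals for three objectives. It is a squared logarithm for the hardest scoring rules, a single logarithm for proportionality, and a constant for unit-sum distortion.

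Theorem 1 gives the leading constant only when the area is $\omega(\ln M\ln\ln M)$. For flatter rules it leaves a constant-factor gap, which it would be interesting to close. Our core algorithm uses additivity to set its prices, so the best online guarantee for general monotone preferences remains open. Finally, all our algorithms give later agents weakly larger slates. Understanding agents who can postpone their arrival at a cost is a natural next step.
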